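# Team Identification of Languages with a Bounded Number of Anomalies

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of language learners with success ratio above $2/3$ can be replaced by a single machine, both when the final grammar must be exact and when it may make any finite number of errors. When at most $a$ errors are allowed, the simulations of Jain and Sharma multiply the error bound. The present paper asks whether this loss is necessary.

It is shown that, for every finite $a\ge1$, the threshold $2/3$ disappears. Every decrease in success ratio or success probability, anywhere in $(0,1]$, increases learning power. Teams with a common ratio strictly between $2/3$ and $1$ are ordered by divisibility, and a probabilistic machine is stronger than all of them. To replace a machine with success probability $p$, where $2/3<p<1$, a deterministic machine needs $2a$ errors. This many suffice when $p$ is close enough to $1$, and $8a$ always suffice.

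## 1 Introduction

A team of $n$ learning machines, of which $m$ are required to succeed, has *success ratio* $m/n$. Jain and Sharma [9] studied teams that learn grammars for recursively enumerable languages from positive data. Several of their simulation theorems allow the successful members $a$ errors, or *anomalies*. In these theorems the simulating machines are allowed a multiple of $a$ errors, and the factor grows without bound as the team varies.

It is natural to ask whether the extra errors are needed, and what becomes of the theory if they are refused. To our knowledge this has not been examined. For every finite $a\ge1$ we obtain the following answers.

(a) If no extra errors are allowed, the success ratio can never be raised. In particular, different success probabilities give different identification classes (Theorem 3).

(b) At a fixed ratio strictly between $2/3$ and $1$, one kind of team can simulate another only when duplicating members already does so (Theorem 4).

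(c) Replacing a fallible learner by a single deterministic machine at least doubles the error bound, however small the failure probability (Theorem 5). On the other hand, the factor $8$ suffices at every success probability above $2/3$ (Theorem 1).

Section 2 compares these results with earlier work and illustrates the main idea. Sections 3 and 4 fix notation and definitions. The proofs are in Section 5.

## 2 Discussion

We write $\mathbf{TxtEx}^a$ for identification in the limit from text with at most $a$ anomalies; $a=*$ permits any finite number. Osherson, Stob and Weinstein [11] and Jain and Sharma [9, Corollaries 1 and 2] showed that

$$m/n>2/3\ \Rightarrow\ \mathbf{Team}^m_n\mathbf{TxtEx}^a=\mathbf{TxtEx}^a\qquad(a=0\text{ or }a=*).$$

The probabilistic counterpart for $a=0$ goes back to Pitt [12]. For the remaining values of $a$, Theorem 2 of [9] states that

$$m/n>2/3\ \Rightarrow\ \mathbf{Team}^m_n\mathbf{TxtEx}^a\subseteq\mathbf{TxtEx}^{\lceil (m+1)/2\rceil a}.\tag{1}$$

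Theorem 3 of [9] improves the factor to roughly $2(2m-n)/(3m-2n)$, which is still unbounded near $2/3$. We know of no earlier lower bound above $a$ in this range.

For $a=0$, all ratios in $(5/8,2/3]$ give the same class [9, Corollary 15]. Jain and Sharma concluded that no general theorem separates teams of different ratios. We show that such a theorem holds as soon as one anomaly is allowed. Indeed, for finite $a\ge1$ and $p,q\in(0,1]$,

$$\mathbf{Prob}^p\mathbf{TxtEx}^a\subseteq\mathbf{Prob}^q\mathbf{TxtEx}^a\iff p\ge q.$$

A main result of [9] is that probabilistic machines are stronger than teams at the ratios $1/2,1/3,\dots$. With anomalies, we find the same phenomenon at every rational ratio strictly between $2/3$ and $1$.

The cause can be seen in a team of four machines, three of which must succeed with at most one error. Three members commit to grammars, which gradually enumerate sets $A_1,A_2,A_3$. The fourth reports the data it has seen, so it is correct on every finite language. A single simulating machine must commit to a grammar, enumerating a set $V$, before it knows how the $A_i$ will grow. Any finite set within one error of two of the $A_i$ may be the target. In the table, $h$ stands for a number that $V$ does not anticipate.

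| Time | $A_1$ | $A_2$ | $A_3$ | Possible target | Consequence |
|---|---|---|---|---|---|
| 1 | $\emptyset$ | $\{x\}$ | $\{x\}$ | $\{x,h\}$ | $V$ must enumerate $x$ |
| 2 | $\emptyset$ | $\{x\}$ | $\{x,y\}$ | $\{y\}$ | $V$ errs on $x$, so it must enumerate $y$ |
| 3 | $\{x\}$ | $\{x\}$ | $\{x,y\}$ | $\{x,h\}$ | $V$ errs on both $y$ and $h$ |

A potential error is handed on from $x$ to $y$. The second member escapes it by being wrong at time 2, which the single machine cannot afford. Our main construction also divides the potential error among several numbers. An Engel expansion determines how many are used at each step.

Other probability hierarchies are discrete for function identification in the limit [13], and well-ordered for Popperian finite identification [2]; see the survey [1]. Gains from probabilities close to $1$ were known for learners with bounded mind changes [15] and for learners under monotonicity constraints [10]. Our learners have no such restrictions. Aggregation for other criteria is studied in [8], teams with anomalies on indexed families in [14], and the related notion of list identification in [6].

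## 3 Notation

$N$ is the set of natural numbers. From now on $a,b\in N$. We write $A=^aB$ if $|A\,\Delta\,B|\le a$. The pairing $\langle\cdot,\cdot\rangle$ is a computable bijection, and *cylinder* $x$ is the set $\{\langle x,y\rangle\mid y\in N\}$.

$W_e$ is the r.e. set with grammar $e$ in a fixed acceptable numbering. $W_{e,s}\subseteq[0,s]$ is the part enumerated within $s$ steps.

A *text* for $L$ is an infinite sequence over $N\cup\{\#\}$ whose *content*, the set of numbers occurring in it, is $L$. The letters $\sigma,\tau$ denote finite sequences. $T[j]$ and $\sigma[j]$ denote initial segments of length $j$.

## 4 Definitions

### 4.1 Language and Team Identification

A learning machine is a computable map from finite sequences to grammars.

**Definition 1** [7, 5, 9]. A machine $\mathbf{TxtEx}^a$-*identifies* a text for $L$ if its outputs on the text converge to some $e$ with $W_e=^aL$. A class $\mathcal L$ of r.e. languages is in $\mathbf{Team}^m_n\mathbf{TxtEx}^a$ if there are $n$ machines such that each text for a language in $\mathcal L$ is $\mathbf{TxtEx}^a$-identified by at least $m$ of them. The case $m=n=1$ is $\mathbf{TxtEx}^a$.

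### 4.2 Probabilistic Identification

A probabilistic machine $\mathbf P$ also reads a sequence of throws of a fair die. The number of faces is immaterial [9, Lemma 3]. We assume, as usual, that $\mathbf P$ gives an output for every sequence of throws; it can repeat its previous conjecture while computing the next. By König's lemma, events concerning finitely many outputs then have computable rational probabilities.

**Definition 2** [12]. $\mathcal L\in\mathbf{Prob}^p\mathbf{TxtEx}^a$ if some $\mathbf P$ $\mathbf{TxtEx}^a$-identifies each text for a language in $\mathcal L$ with probability at least $p$.

We regard a team as the probabilistic machine that follows a uniformly chosen member. Thus $\mathbf{Team}^m_n\mathbf{TxtEx}^a\subseteq\mathbf{Prob}^{m/n}\mathbf{TxtEx}^a$.

The next definition is a finite form of Pitt's method of weighing converging computations [12, 13].

**Definition 3.** A *claim* about $\mathbf P$ is a tuple $C=(n_0,d,e_1,\dots,e_t)$ with $d,t\ge1$. Its *entries* are $e_1,\dots,e_t$, counted with repetition, and its *mass* is $t/d$. A sequence $\sigma$ *refutes* $C$ if some $e$ occurs $\mu$ times among the entries and

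$$\mathrm{pr}\big[\mathbf P(\sigma[j])=e\text{ whenever }n_0\le j\le|\sigma|\big]<\mu/d.$$

A text *sustains* $C$ if none of its initial segments refutes $C$.

Refutation is decidable and is inherited by extensions.

**Lemma 1.** *Let $T$ be a text and $E$ a set of grammars.*

*(a) If $T$ sustains $C$, then $\mathbf P$ converges on $T$ to a member of $E$ with probability at least $|\{j\mid e_j\in E\}|/d$.*

*(b) If $\mathbf P$ converges on $T$ to a member of $E$ with probability greater than $\rho>0$, then $T$ sustains a claim of mass at least $\rho$ with all entries in $E$.*

*(c) If $\mathbf P$ is a team of $l$ machines and at least $k\ge 1$ of them converge on $T$, then $T$ sustains a claim with $t=k$ and $d=l$.*

*Proof.* Let $w(n_0,e)$ be the probability that $\mathbf P(T[j])=e$ for all $j\ge n_0$. By continuity of measure, $T$ sustains $C$ exactly when $w(n_0,e)\ge\mu/d$ for each $e$ of multiplicity $\mu$. The events for different $e$ are disjoint, which gives (a).

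As $n_0$ grows, $\sum_{e\in E}w(n_0,e)$ tends to the probability of converging into $E$. For (b), choose $n_0$ and finitely many terms with sum above $\rho$, and round them down to multiples of $1/d$ for a large $d$. For (c), list the final grammars of $k$ converging members and take $n_0$ large. ∎

## 5 Results

### 5.1 Simulation by a Single Machine for Success Ratio $>\frac23$

**Theorem 1.** *Let $2/3<p\le1$. Then $\mathbf{Prob}^p\mathbf{TxtEx}^a\subseteq\mathbf{TxtEx}^b$ for*

$$b=\min\Big\{8a,\ 2a+\Big\lfloor\frac{2a(1-p)}{3p-2}\Big\rfloor\Big\}.$$

The second bound comes from majority voting, as in [9]. The first requires a different way of combining grammars: a number is accepted only when it has strong support within a majority whose members have been seen to be close to one another.

**Lemma 2.** *From $a$ and $e_1,\dots,e_t$ one can compute a grammar for a set $V$ with the following property. If $W_{e_j}=^aL$ for more than half of the $j$, then $V=^{8a}L$.*

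*Proof.* Put $g=\lfloor t/2\rfloor+1$. Let $H\subseteq\{1,\dots,t\}$ have $g$ elements. Call $(H,s)$ *certified* if there are $s'\ge s$ and $F\subseteq[0,s]$ such that

$$W_{e_j,s'}\cap[0,s]=^aF\quad\text{for all }j\in H.$$

This is an r.e. condition. Enumerate $x$ into $V$ if there is a certified $(H,s)$ such that $x\in W_{e_j,s}$ for more than $3g/4$ of the $j\in H$. Such a pair is a *witness* for $x$.

Fix a set $G$ of $g$ indices $j$ with $W_{e_j}=^aL$. Every pair $(G,s)$ is certified, with $F=L\cap[0,s]$. Let $Z$ be a finite subset of $V\Delta L$. For $x\in Z$, let $\alpha(x)$ count the $j\in G$ with $x\in W_{e_j}\Delta L$. Then $\sum_{x\in Z}\alpha(x)\le ga$.

Call $x\in Z$ *light* if $\alpha(x)<g/4$. If no element is light, then $|Z|\le4a$, so assume that some element is. A light element of $L$ would be enumerated into $V$ through $G$. Hence every light $x$ lies in $V-L$, and $\alpha(x)$ counts the $j\in G$ with $x\in W_{e_j}$.

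Choose a witness for each light element. Let $(H,s)$ be the chosen witness with the largest $s$, say for $x_0$, and let $s',F$ certify it. Fewer than $g/4$ members of $H$ omit $x_0$, and fewer than $g/4$ members of $G$ contain it. Therefore $|H\cap G|<g/2$, and $h=|H-G|$ exceeds $g/2$. Since $2g>t$, there is also some $j\in H\cap G$, and so

$$|F-L|\le|F-W_{e_j}|+|W_{e_j}-L|\le2a.$$

Thus at most $2a$ light elements lie in $F$.

For light $x\notin F$, let $\delta(x)$ count the $j\in H-G$ with $x\in W_{e_j,s'}$. Put $\delta(x)=0$ for the other $x\in Z$. All light elements are at most $s$, so $\sum_x\delta(x)\le ha$.

By the choice of $s$, a light $x\notin F$ belongs to more than $3g/4$ of the sets $W_{e_j,s'}$. Fewer than $g-h$ indices lie outside $G\cup H$. Hence

$$\alpha(x)+\delta(x)>h-g/4>h/2.$$

Since $4/g>2/h$, it follows that $4\alpha(x)/g+2\delta(x)/h\ge1$. This inequality also holds for every $x\in Z$ that is not light. Summing gives $|Z|-2a\le4a+2a$. ∎

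*Proof of Theorem 1.* Let $\mathbf P$ identify $\mathcal L$ with probability at least $p$. Choose a rational $\rho$ with $2(1-p)<\rho<p$. On input $\sigma$, the new machine finds the first claim of mass at least $\rho$ that $\sigma$ does not refute, and combines its entries. Such a claim exists, since $n_0$ may exceed $|\sigma|$.

On a text for $L\in\mathcal L$, the claim stabilizes by Lemma 1(b). Suppose that $w$ of its $t$ entries have more than $a$ errors. By Lemma 1(a), $w\le(1-p)d\le\beta t$, where $\beta=(1-p)/\rho<1/2$. Combining the entries by Lemma 2 gives at most $8a$ errors.

Alternatively, combine them by majority vote. Each error is then shared by at least $t/2-w$ of the $t-w$ good entries. So the number of errors is at most

$$\frac{a(t-w)}{t/2-w}\le 2a+\frac{2a\beta}{1-2\beta}.$$

As $\rho$ increases to $p$, the right side tends from above to $2a+2a(1-p)/(3p-2)$. For $\rho$ close to $p$, the two have the same integer part. ∎

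The simulations in Theorems 4 and 11 of [9] rely on a majority vote only when more than half of the voters have at most $a$ errors. Substituting Lemma 2 for the vote replaces their factor $j+1$ by a constant.

**Corollary 1.** *For all $j\ge1$,*

$$\mathbf{Team}^{2j}_{3j}\mathbf{TxtEx}^a\subseteq\mathbf{Team}^2_3\mathbf{TxtEx}^{8a},\qquad \mathbf{Team}^{2j+1}_{4j+2}\mathbf{TxtEx}^a\subseteq\mathbf{Team}^1_2\mathbf{TxtEx}^{8a}.$$

### 5.2 Diagonalization Tools

All our lower bounds are reduced to constructions of finite sets. Fix integers $0\le f<m$ and error bounds $a,b$.

**Definition 4.** A *strategy* is an algorithm that, given a list $e_1,\dots,e_t$, enumerates finite sets $A_1,\dots,A_m$. It need not halt. A finite set $F$ is *admissible* if $A_i=^aF$ for at least $m-f$ indices $i$. The strategy *limits the list to $\theta$* if, for some admissible $F$, at most $\theta$ entries satisfy $W_{e_j}=^bF$.

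**Definition 5.** A grammar $e$ is *wrong* for $L$ if $W_e\ne^aL$. A class $\mathcal L$ is *$\lambda$-costly* if the following holds whenever $0<\rho<q$ and $\mathbf P$ witnesses $\mathcal L\in\mathbf{Prob}^q\mathbf{TxtEx}^a$: on some text for a language in $\mathcal L$, the machine $\mathbf P$ converges to a wrong grammar with probability at least $\lambda\rho$.

In this situation $q+\lambda\rho\le1$ for all such $\rho$. Hence a $\lambda$-costly class can belong to $\mathbf{Prob}^q\mathbf{TxtEx}^a$ only if $q\le1/(1+\lambda)$.

**Theorem 2.** *From a strategy one can compute a team witnessing $\mathcal L\in\mathbf{Team}^m_{m+f}\mathbf{TxtEx}^a$ for a class $\mathcal L$ with the following properties.*

*(a) If the strategy limits every list of length $k$ to $2k-l-1$, then $\mathcal L\notin\mathbf{Team}^k_l\mathbf{TxtEx}^b$.*

*(b) If $b=a$ and the strategy limits every list, of any length $t$, to $(1-f/m)t$, then $\mathcal L$ is $(f/m)$-costly.*

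*Proof.* The stages follow the pattern of [9, Theorem 6]. The strategy is run against a claim until the claim is refuted, and then all the sets are made equal again.

Let $z$ code a probabilistic machine $\mathbf P$ and a recursive sequence $C_0,C_1,\dots$ of claims. We enumerate sets $G^z_1,\dots,G^z_m$ uniformly in $z$. Let $\sigma_0$ consist of the single number $\langle0,z\rangle$, and put this number into every $G^z_i$.

**Stage $s$.** *Invariant: each $G^z_i$ so far equals $\mathrm{content}(\sigma_s)$, which lies in cylinders $0,\dots,s$.*

1. For each entry $e_j$ of $C_s$, compute a grammar $e'_j$ for $\{y\mid\langle s+1,y\rangle\in W_{e_j}\}$.
2. Run the following in parallel until the search succeeds.
   - Run the strategy on $e'_1,\dots,e'_t$. When $y$ enters $A_i$, put $\langle s+1,y\rangle$ into $G^z_i$.
   - Search for an extension $\tau$ of $\sigma_s$ that refutes $C_s$ and whose new content lies in cylinder $s+1$.
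3. Let $\sigma_{s+1}$ be a proper extension of $\tau$ whose content is $\mathrm{content}(\tau)$ together with everything now in the sets $G^z_i$. Put this content into every $G^z_i$.

**End of stage $s$.**

The team has $m+f$ members. For $i\le m$, member $i$ waits for a number $\langle0,z\rangle$ and thereafter outputs a fixed grammar for $G^z_i$. The other $f$ members output a canonical grammar for the finite set seen so far. Let $\mathcal L$ consist of all r.e. languages that this team $\mathbf{Team}^m_{m+f}\mathbf{TxtEx}^a$-identifies.

Suppose that every text for a language in $\mathcal L$ sustains one of the claims coded by $z$.

*Case 1: Every stage ends.* Then $\bigcup_s\sigma_s$ is a text for $G^z_1=\dots=G^z_m$, which belongs to $\mathcal L$. This text sustains no $C_s$, contrary to the supposition.

*Case 2: Stage $s$ never ends.* Let $F$ be any admissible set for the run of the strategy in that stage, and put

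$$L=\mathrm{content}(\sigma_s)\cup\{\langle s+1,y\rangle\mid y\in F\}.$$

At least $m-f$ of the first $m$ members succeed on $L$. The last $f$ succeed because $L$ is finite. So $L\in\mathcal L$. Every text for $L$ that extends $\sigma_s$ sustains $C_s$. Moreover, $W_{e'_j}\ne^bF$ implies $W_{e_j}\ne^bL$.

For (a), suppose that $\mathbf P$ is a team witnessing $\mathcal L\in\mathbf{Team}^k_l\mathbf{TxtEx}^b$. Use all claims with $t=k$ and $d=l$; the supposition holds by Lemma 1(c). For a suitable $F$, more than $l-k$ entries have more than $b$ errors on $L$. By Lemma 1(a), more than $l-k$ members of $\mathbf P$ fail on a text for $L$, a contradiction.

For (b), take $\mathbf P,q,\rho$ as in Definition 5. By increasing $\rho$, we may assume it is rational. Use all claims of mass at least $\rho$; the supposition holds by Lemma 1(b). For a suitable $F$, at least $ft/m$ entries are wrong for $L$. By Lemma 1(a), $\mathbf P$ converges to a wrong grammar with probability at least $f\rho/m$. ∎

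The second tool is a probabilistic counterpart of the case $i_1=0$ of [9, Theorem 7]. Its proof uses the locking argument of Blum and Blum [4].

**Lemma 3.** *If $\mathbf{Team}^m_n\mathbf{TxtEx}^a$ contains a $\lambda$-costly class, then $\mathbf{Team}^m_{n+m}\mathbf{TxtEx}^a$ contains a $(\lambda+1)$-costly class.*

*Proof.* Let $\mathcal L$ be the given class. Let $\mathcal L'$ consist of $N$ and all languages

$$L_{D,h}=D\cup\{\langle h,0\rangle\}\cup\{\langle h,x+1\rangle\mid x\in L\},$$

where $L\in\mathcal L$ and $D$ is a finite subset of the cylinders below $h$. In a team for $\mathcal L'$, let $m$ members always output a fixed grammar for $N$. The other $n$ find $h$ and $D$ in the limit, run the given team on the decoded text, and encode its conjectures.

Let $\mathbf P$ identify $\mathcal L'$ with probability at least $q>\rho>0$. Consider the claims of mass at least $\rho$ whose entries all enumerate cofinite sets. There are such a claim $C$ and a sequence $\sigma$ such that no extension of $\sigma$ refutes $C$. Otherwise we could build a text for $N$ that refutes these claims one after another, contradicting Lemma 1(b).

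Let $D=\mathrm{content}(\sigma)$, and choose $h$ above the cylinders that meet $D$. For a text $T$ for $L\in\mathcal L$, let $T'$ consist of $\sigma$, then $\langle h,0\rangle$, then the encoding of $T$. This is a text for $L_{D,h}$, and it sustains $C$. Every entry of $C$ is wrong for $L_{D,h}$.

Define a machine $\mathbf Q$ as follows. On $T[j]$ it runs $\mathbf P$ on the corresponding segment of $T'$, obtains $e$, and outputs a grammar for $\{x\mid\langle h,x+1\rangle\in W_e\}$. By padding, let this grammar be a one-one function of the pair $(e,j)$ if $e$ is an entry of $C$, and of the pair $(e,0)$ otherwise. Thus a run of $\mathbf Q$ converges exactly when the run of $\mathbf P$ converges to a grammar that is not an entry of $C$.

Decoding does not increase the number of errors, so $\mathbf Q$ identifies $\mathcal L$ with probability at least $q$. Hence, on some $T$, it converges to a wrong grammar with probability at least $\lambda\rho$. On $T'$, the machine $\mathbf P$ then converges to a wrong grammar outside $C$ with probability at least $\lambda\rho$. It converges to an entry of $C$ with probability at least $\rho$. These events are disjoint. ∎

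### 5.3 Teams with Different Success Ratios

**Theorem 3.** *Let $a\ge1$, $1\le m\le n$ and $m/n<q\le 1$. Then*

$$\mathbf{Team}^m_n\mathbf{TxtEx}^a-\mathbf{Prob}^q\mathbf{TxtEx}^a\ne\emptyset.$$

**Corollary 2.** *If $a\ge1$ and $m/n<k/l$, then $\mathbf{Team}^m_n\mathbf{TxtEx}^a\not\subseteq\mathbf{Team}^k_l\mathbf{TxtEx}^a$.*

**Corollary 3.** *If $a\ge1$ and $0<p<q\le1$, then $\mathbf{Prob}^q\mathbf{TxtEx}^a\subsetneq\mathbf{Prob}^p\mathbf{TxtEx}^a$.*

Corollary 3 follows by choosing $m/n$ between $p$ and $q$. Before proving the theorem, we describe the moves from which the strategies of this section and the next are built. Here $b=a\ge1$ and $g=m-f$. Each of the $t$ input entries has *weight* $m/t$, so the total weight is $m$. A number is *new* if the strategy has not yet used it.

**Tests.** Let $F$ be finite and $c\in\{0,1\}$. To *test* $(F,c)$, the strategy suspends its enumerations. It searches for an $s$, larger than those found in earlier tests, such that the entries with $W_{e_j,s}=^cF$ have weight greater than $g$. In a *weak* test, weight at least $g$ suffices. These entries *pass* and the others *fail*. Statements about what an entry contains refer to the most recently found $s$. The test is *legal* if at least $g$ of the current sets $A_i$ satisfy $A_i=^cF$.

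**Lemma 4.** *If a legal test never ends, there is an admissible $F'$ such that the entries with $W_{e_j}=^aF'$ have weight at most $g$. For a weak test, they have weight less than $g$.*

*Proof.* Entries with $W_{e_j}=^cF$ enumerate finite sets, so they satisfy $W_{e_j,s}=^cF$ for all large $s$. Their weight therefore obeys the stated bound. Form $F'$ by adding to $F$ exactly $a-c$ numbers that lie outside $F$ and outside every finite $W_{e_j}$. Then $F'$ is admissible, and $W_{e_j}=^aF'$ implies $W_{e_j}=^cF$. ∎

It is thus enough to arrange a finite sequence of legal tests that cannot all end.

**Openings and rounds.** The strategy keeps a set of *active* indices, a finite *core* $K$, and a *token* $x\notin K$. Each active index $i$ is either *free*, with $A_i=K$, or *loaded*, with $A_i=K\cup\{x\}$.

An *opening* creates this situation when all active sets equal $K$. Choose a set $R$ of active indices and a new token $x$. Put $x$ into $A_i$ for each active $i\notin R$, and test $(K\cup\{x\},0)$. Afterwards $R$ is the set of free indices, and every entry that lacks $x$ has failed the test.

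A *round* has two parameters: a set $R$ of loaded indices, and a divisor $r$ of the number $u\ge1$ of free indices.

1. Take a set $Y=\{y_1,\dots,y_r\}$ of new numbers. Split the free indices into $r$ equal groups, and put $Y-\{y_h\}$ into the sets of group $h$. Put $Y$ into the sets of the loaded indices outside $R$.
2. Test $(K\cup Y,1)$.
3. Choose $y\in Y$. Add $x$ and $Y-\{y\}$ to $K$, put $K$ into every active set, and make $y$ the token.

During the test, every active $i\notin R$ satisfies $A_i=^1K\cup Y$. After the round, exactly $|R|+u/r$ indices are free.

**Lemma 5.** *Let $J$ be a set of entries. Let $U$ be the weight of those in $J$ that lack the token before a round, and $\psi$ the weight of those in $J$ that fail its test. Then $y$ can be chosen effectively so that the entries in $J$ that lack $y$ have weight at most $\psi+U/r$.*

*Proof.* A passing entry that contains $x$ has used its one error, so it contains all of $Y$. Any other passing entry lacks at most one element of $Y$. Average over $y\in Y$. ∎

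We always choose $y$ in this way. The divisors $r$ come from the next lemma.

**Lemma 6.** *For integers $1\le f'\le u$, there are integers $f'=u_0<u_1<\dots<u_I=u$ (possibly $I=0$) and positive integers $r_i\mid u_{i-1}$ with $u_i=f'+u_{i-1}/r_i$.*

*Proof.* Use induction on $u$. If $u>f'$, the least multiple of $u-f'$ that is at least $f'$ lies in $[f',u-1]$. Take it as the predecessor of $u$. ∎

This is the classical Engel expansion $u/f'=1+\frac1{r_I}+\frac1{r_Ir_{I-1}}+\dots+\frac1{r_I\cdots r_1}$.

*Proof of Theorem 3.* It suffices to find an $\frac{n-m}{m}$-costly class in $\mathbf{Team}^m_n\mathbf{TxtEx}^a$. By Lemma 3 we may assume that $n=m+f$ with $0\le f<m$. If $f=0$, any nonempty class in $\mathbf{TxtEx}^a$ will do. Let $f\ge1$, and write

$$m=jg+(g+f'),\qquad j\ge0,\quad 1\le f'\le g.$$

The strategy has three steps.

*Step 1.* Take $j$ disjoint groups of $g$ indices. For each group in turn, put a set $X$ of two new numbers into its sets, and test $(X,0)$. These tests are legal.

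All later test sets are disjoint from $X$, so an entry that passes this test fails every later one. Let $J$ consist of the entries that pass none of these $j$ tests. Then $J$ has weight at most $m-jg=g+f'$. In every later test that ends, the failing entries in $J$ therefore have weight less than $f'$.

*Step 2.* Make the remaining $g+f'$ indices active, with $K=\emptyset$. Perform an opening with $|R|=f'$. Then perform rounds with $|R|=f'$ and the divisors given by Lemma 6 for $u=g$. Since $u_{i-1}\le g$, there are enough loaded indices to choose $R$. Each test is legal, because $g$ active indices lie outside $R$.

Let $U_i$ be the weight of the entries in $J$ that lack the token after round $i$, counting the opening as round $0$. Then $U_0<f'=u_0$. By Lemma 5 and induction,

$$U_i<f'+u_{i-1}/r_i=u_i.$$

*Step 3.* Now $g$ indices are free, so the test $(K,0)$ is legal. Perform it. An entry could pass only if it belongs to $J$ and lacks the token. Such entries have weight at most $U_I<g$, so this test cannot end.

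Thus some legal test never ends. By Lemma 4, the strategy limits every list to $gt/m=(1-f/m)t$. Theorem 2(b) completes the proof. ∎

### 5.4 Teams with the Same Success Ratio $>\frac23$

**Theorem 4.** *Let $a\ge1$ and $2/3<m/n=k/l<1$. Then*

$$\mathbf{Team}^m_n\mathbf{TxtEx}^a\subseteq\mathbf{Team}^k_l\mathbf{TxtEx}^a\iff m\text{ divides }k.$$

Together with Corollary 2, this shows that no two of these classes coincide.

**Corollary 4.** *If $a\ge1$ and $2/3<m/n<1$, then $\mathbf{Team}^m_n\mathbf{TxtEx}^a=\mathbf{Team}^k_l\mathbf{TxtEx}^a$ only when $(k,l)=(m,n)$.*

*Proof of Theorem 4.* If $m\mid k$, take $k/m$ copies of each member. Suppose that $m\nmid k$. Put $f=n-m$ and $g=m-f$, so that $g>f$. We have $f\ge2$, since $f=1$ would make $m/n$ a reduced fraction and force $m\mid k$.

We give a strategy for lists of length $k$, using weak tests throughout. In every test that ends, the failing entries have weight at most $f$. A set of entries of weight less than $g$ has fewer than $gk/m=2k-l$ elements. By Lemma 4 and Theorem 2(a), it suffices to arrange that some legal test never ends.

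The first phase gives a permanent error to exactly one of the sets $A_i$. Rounding forces a strictly larger share of the entries to acquire the same error. The second phase exploits this difference.

*Phase 1.* Make all $m$ indices active, with $K=\emptyset$, and let $J$ contain all entries. Perform an opening and rounds with $|R|=f$, using Lemma 6 to reach $g-1$ free indices. Then perform one more round with $|R|=f$ and $r=1$. All tests are legal, and now $m-1$ indices are free. By Lemma 5 and induction, the entries that lack the token have weight at most $m-1$.

Let $x^*$ be this token and $i^*$ the only loaded index. Call an entry *marked* if it now contains $x^*$. The marked entries have weight $\eta\ge1$. Since $\eta$ is an integer multiple of $m/k$ and $m\nmid k$, in fact $\eta>1$.

*Parameters for Phase 2.* We need an odd $I$, integers $u_0=f-1,u_1,\dots,u_I=g$, and positive integers $r_i\mid u_{i-1}$ such that, for $1\le i\le I$,

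$$u_i=f+u_{i-1}/r_i\le g\quad(i\text{ odd}),\qquad u_i=f-1+u_{i-1}/r_i\le g-1\quad(i\text{ even}).$$

Construct them backwards from $g=f+(g-f)$, which occupies an odd position.

- Let a term in odd position be $f+v$, with $v\ge1$. Precede it by the least multiple of $v$ that is at least $f-1$. This is $f-1+v'$ with $0\le v'<v$. Stop if $v'=0$.
- Otherwise precede $f-1+v'$ by the least multiple of $v'$ that exceeds $f$. This is $f+v''$ with $1\le v''\le v'$.

Since $v''<v$, the process stops, and the required bounds hold.

*Phase 2.* Make the $m-1$ indices other than $i^*$ active; their sets all equal $K$. Let $J$ be the set of unmarked entries. The number $x^*$ will never enter the core or a test set.

Perform an opening with $|R|=f-1$, counted as round $0$. Then perform rounds $i=1,\dots,I$ with divisor $r_i$, taking $|R|=f$ for odd $i$ and $|R|=f-1$ for even $i$. After round $i$ there are $u_i$ free indices, and the bounds on $u_{i-1}$ leave enough loaded indices to choose $R$.

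In even rounds, $g$ active indices lie outside $R$, so the test is legal. In odd rounds there are only $g-1$. Just before the test of each odd round, we therefore also put $K\cup Y$ into $A_{i^*}$. Everything previously in $A_{i^*}$, except $x^*$, has entered the core by then. So $A_{i^*}=K\cup Y\cup\{x^*\}$, and this test is legal too.

Let $\phi_i$ be the weight of the marked entries that fail the test of round $i$. Then $\phi_0=\eta$. A marked entry that passes a later round errs on $x^*$, so it contains the token chosen in that round. It then has two errors in the next test. Consequently

$$\phi_{i-1}+\phi_i\ge\eta>1\qquad(1\le i\le I).\tag{2}$$

Let $U_i$ be the weight of the unmarked entries that lack the token after round $i$, and put $D_i=U_i-u_i$. The unmarked entries that fail round $i$ have weight at most $f-\phi_i$. Hence $D_0\le1-\phi_0$, and Lemma 5 gives

$$D_i\le-\phi_i+D_{i-1}/r_i\quad(i\text{ odd}),\qquad D_i\le1-\phi_i+D_{i-1}/r_i\quad(i\ge2\text{ even}).$$

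We show by induction that $D_i<0$ for odd $i$. We have $D_{i-1}\le1-\phi_{i-1}$, directly if $i=1$ and from $D_{i-2}<0$ otherwise. By (2), $D_{i-1}<\phi_i$. Since $\phi_i\ge0$ and $r_i\ge1$, also $D_{i-1}/r_i<\phi_i$. Thus $D_i<0$.

In particular, $U_I<g$. Finish with the test $(K,0)$, which is legal because $g$ indices are free. Only unmarked entries that lack the token could pass it, so it cannot end. ∎

The tagging device of [9, Corollary 11] now separates probabilistic machines from teams.

**Corollary 5.** *If $a\ge1$ and $p\in(2/3,1)$ is rational, then*

$$\mathbf{Prob}^p\mathbf{TxtEx}^a-\bigcup_{k/l\ge p}\mathbf{Team}^k_l\mathbf{TxtEx}^a\ne\emptyset.$$

*Proof.* Let $p=m/n$. For $k/l\ge p$, the proofs of Theorems 3 and 4 give a class

$$\mathcal L_{k,l}\in\mathbf{Team}^{2km}_{2kn}\mathbf{TxtEx}^a-\mathbf{Team}^k_l\mathbf{TxtEx}^a,$$

whose team is computable from $k,l$. Consider all languages $\{\langle0,\langle k,l\rangle\rangle\}\cup\{\langle1,x\rangle\mid x\in L\}$ with $L\in\mathcal L_{k,l}$. A probabilistic machine reads the tag and follows a uniformly chosen member of the corresponding team. Rejection sampling makes this choice with probability $1$. On the other hand, a $k$-out-of-$l$ team for the tagged class would yield one for $\mathcal L_{k,l}$. ∎

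### 5.5 The Number of Anomalies Needed by a Single Machine

**Theorem 5.** *If $a\ge1$ and $n\ge3$, then $\mathbf{Team}^{n-1}_n\mathbf{TxtEx}^a-\mathbf{TxtEx}^{2a-1}\ne\emptyset$.*

**Theorem 6.** *If $a\ge1$, then $\mathbf{Team}^5_7\mathbf{TxtEx}^a-\mathbf{TxtEx}^{3a-1}\ne\emptyset$.*

For $n\ge4$, discarding members turns an $(n-1)$-out-of-$n$ team into a $3$-out-of-$4$ team. So (1) shows that both bounds are exact.

**Corollary 6.** *Let $n\ge4$. Then*

$$\mathbf{Team}^{n-1}_n\mathbf{TxtEx}^a\subseteq\mathbf{TxtEx}^b\iff b\ge2a,\qquad \mathbf{Team}^5_7\mathbf{TxtEx}^a\subseteq\mathbf{TxtEx}^b\iff b\ge3a.$$

In this section we apply Theorem 2(a) with $k=l=1$. The strategy receives one grammar, for a set $V$, and must ensure that $V\ne^bF$ for some admissible $F$.

To *wait for* $F$ is to suspend the strategy's enumerations until the part of $V$ enumerated so far is within $b$ errors of $F$. We wait only for sets that are currently admissible. If a wait never ends, the strategy has succeeded, so we may assume that all waits end. Numbers added to the core $K$, initially empty, are put into every $A_i$.

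*Proof of Theorem 5.* Here $m=n-1$, $f=1$ and $b=2a-1$. The members are released from their errors one at a time, while $V$ is kept in error throughout.

Put $3a-1$ new numbers into all the $A_i$, and wait for this set. Then $V$ contains $a$ of them. Arrange these in a queue $X$, and add the rest to $K$.

For $i=1,\dots,m$ in turn, carry out the following steps $a$ times. Before each repetition, $X\subseteq V-K$ has $a$ elements, $A_h=K$ for $h<i$, and $A_h=K\cup X$ for $h>i$.

1. Put a set $Y$ of $a$ new numbers into $A_h$ for all $h>i$.
2. Wait for $K\cup Y$. Each $A_h$ with $h\ne i$ differs from it in exactly $a$ places, so it is admissible.
3. Since $V$ has the $a$ errors in $X$, it now contains some $y\in Y$. Move the oldest element of $X$, and all of $Y-\{y\}$, into $K$. Append $y$ to $X$.

The stated conditions are preserved. After $a$ repetitions the queue has been entirely renewed, so $A_i=K$.

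At the end every $A_i$ equals $K$, and $V$ contains $a$ numbers outside $K$. If $V$ is infinite, take $F=K$. Otherwise form $F$ by adding to $K$ exactly $a$ numbers outside $V\cup K$. Then $F$ is admissible and $|V\Delta F|\ge2a$. ∎

*Proof of Theorem 6.* Here $m=5$, $f=2$ and $b=3a-1$. For $h=1,2,3$ in turn, put a set $Y$ of $4a-1$ new numbers into $A_h,A_4,A_5$. Wait for $K\cup Y$ if $h\le2$, and for $K\cup Y\cup X_1$ if $h=3$. Then $V$ contains an $a$-element subset $X_h$ of $Y$. Add $Y-X_h$ to $K$.

During the wait, $A_h=K\cup Y$ and $A_4=A_5=K\cup Y\cup\bigcup_{i<h}X_i$. So the awaited set is admissible. At the end $A_h=K\cup X_h$ for $h\le3$. Hence $K$ is admissible, whereas $|V-K|\ge3a$. ∎

Our last result shows that no fixed success probability below $1$ permits the factor $2$ for all $a$.

**Theorem 7.** *Let $2/3<p<1$ and $0<\kappa<p/(2p-1)$. For all sufficiently large $a$,*

$$\mathbf{Prob}^p\mathbf{TxtEx}^a-\mathbf{TxtEx}^{a+\lfloor\kappa a\rfloor}\ne\emptyset.$$

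*Proof.* Put $b=a+\lfloor\kappa a\rfloor$. Choose rationals $0<\beta_0<\beta_1\le(1-p)/p$ with $\kappa(1-\beta_0)<1$.

The strategy takes $b+1$ steps, numbered $w=b+1,b,\dots,1$. Identify the indices $1,\dots,m$ with the points of a finite uniform probability space. For each step $w$, this space supplies a bit that equals $1$ with probability $\beta_0$ and a uniform residue modulo $w$, all independently. By duplicating points, make $f=\beta_1m$ an integer. Then $m/(m+f)\ge p$.

Before step $w$, the strategy has a set $X\subseteq V-K$ with $b+1-w$ elements, and $K\subseteq A_i\subseteq K\cup X$ for all $i$. Define

$$S_i=a-|A_i\cap X|,\qquad D_i=w-S_i,\qquad Z_i=S_i-(1-\beta_0)D_i.$$

An index *retires* the first time that $Z_i<0$ or $D_i\le0$. It is *lost* if $Z_i<0$ at that time, and *safe* otherwise. Retired indices receive only core elements, and we freeze their values $Z_i$. An index that has not retired has $0<D_i<w$.

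In step $w$, take a cyclically ordered set $Y$ of $w$ new numbers. Each unretired index whose bit is $0$ receives $D_i$ consecutive elements of $Y$, starting at its residue. Wait for $K\cup Y$; we check admissibility below. Since $V$ has $b+1-w$ errors in $X$, it then contains some $y\in Y$. Add $y$ to $X$, and add $Y-\{y\}$ to $K$.

Fix the input grammar, so that the chosen elements $y$ are fixed, and consider a random index. Given its coordinates for the earlier steps, an unretired index receives $y$ with probability $\pi=(1-\beta_0)D_i/w$. In that case $Z_i$ falls by $1$. Otherwise it rises by $1-\beta_0$. The expected change is

$$-\pi+(1-\pi)(1-\beta_0)=(1-\beta_0)Z_i/w\ge0.$$

So $Z_i$ is a submartingale with increments at most $1$ in absolute value. Its initial value is $a-(1-\beta_0)(\lfloor\kappa a\rfloor+1)$. This is at least $\varepsilon a$ for some fixed $\varepsilon>0$ and all large $a$.

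By Azuma's inequality [3], such a submartingale lies at least $\theta>0$ below its initial value after $j$ steps with probability at most $\exp(-\theta^2/(2j))$. Hence, for large $a$, the proportion of lost indices is always at most

$$\exp\!\big(-\varepsilon^2a^2/(2b+2)\big)\le\beta_1-\beta_0.$$

During each wait, $A_i=^aK\cup Y$ for every safe index and for every unretired index with bit $0$. At most $\beta_1m=f$ indices remain, so the awaited set is admissible. After the last step, every index that is not lost has $S_i\ge0$. Thus $K$ is admissible, while $|V-K|\ge b+1$. ∎

## 6 Conclusions

The threshold $2/3$, which governs exact identification and identification with finitely many errors, does not survive at any error bound in between. For each finite $a\ge1$, the probability hierarchy is strict on all of $(0,1]$, and the team classes with ratios strictly between $2/3$ and $1$ are pairwise distinct.

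For $a\ge1$ and $2/3<p<1$, let $b(a,p)$ be the least $b$ with $\mathbf{Prob}^p\mathbf{TxtEx}^a\subseteq\mathbf{TxtEx}^b$. We have shown that $2a\le b(a,p)\le8a$. Moreover, $b(a,p)=2a$ when $p>(2a+2)/(2a+3)$, and $b(a,p)\ge3a$ when $p\le5/7$. For fixed $p$,

$$2+\frac{1-p}{2p-1}\ \le\ \liminf_{a\to\infty}\frac{b(a,p)}a\ \le\ \limsup_{a\to\infty}\frac{b(a,p)}a\ \le\ 2+\frac{2(1-p)}{3p-2}.$$

We have not determined $b(a,p)$ in general; the best constant in place of $8$ lies between $3$ and $8$. We also leave open the full comparison of teams with a common ratio of at most $2/3$.
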